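# Gibbs-Sampling and SDP-Solving from Copies of the Input States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum state input model of Brandão et al. and of van Apeldoorn and Gilyén, the matrices of a semidefinite program (SDP) are linear combinations of unknown states. The solver may run circuits that prepare purifications of these states, both forwards and backwards. We ask what is possible when it only receives *copies* of the states, and we determine the number of copies up to logarithmic factors.

Our main tool is an imaginary-time analogue of density matrix exponentiation. For $\beta\ge2$, a polynomial-size circuit turns $\widetilde O(\beta^2/\delta)$ copies of unknown states $\rho,\sigma$ into the Gibbs state $e^{\beta(\rho-\sigma)}/Z$, up to infidelity $\delta$. The number of copies is independent of dimension and rank. It is optimal up to logarithms when $\delta\le1/16$ and $\beta\ge2\ln(1/\delta)$. Given purifications, our method makes $\widetilde O(\beta^{1.5})$ queries, improving the bound $\widetilde O(\beta^{3.5})$ of van Apeldoorn and Gilyén.

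As applications, we estimate the operator norm $\|\rho-\sigma\|$ from $\widetilde O(1/\varepsilon^2)$ copies, improving on $\widetilde O(1/\varepsilon^3)$, and we find the value and a dual solution of an SDP from
$$\widetilde O\big(B^2\gamma^2\min\{m,n,\gamma^2\}\big)$$
copies of each input state. Here $m$ is the number of constraints, $n$ the dimension, $B$ the normalization of the input, and $\gamma$ the rescaled inverse precision. This SDP algorithm is not time-efficient. Finally, we prove a lower bound on SDP-solving that matches it up to logarithmic factors.

## 1 Introduction

### 1.1 Semidefinite programs

We use the conventions of van Apeldoorn and Gilyén [AG18]. Given Hermitian $n\times n$ matrices $C,A_1,\dots,A_m$ of norm at most $1$ and reals $b_j$, consider
$$\mathrm{OPT}=\max\{\operatorname{Tr}CX:\ X\succeq0,\ \operatorname{Tr}A_jX\le b_j\ \forall j\}=\min\Big\{b^Ty:\ y\ge0,\ \sum_jy_jA_j\succeq C\Big\}.$$
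Here $A_1=I$ and $b_1=R$, and some optimal $y$ is promised to satisfy $\|y\|_1\le r$ for a known $r\ge1$. For additive error $\varepsilon$ we put $\gamma=Rr/\varepsilon$ and assume $\gamma\ge2$.

**Notation.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. The infidelity of two states is $1-\|\sqrt\rho\sqrt\sigma\|_1^2$. Its square root is a metric that contracts under channels, and the infidelity is at most $\|\rho-\sigma\|_1$. The notation $\widetilde O$ hides polylogarithmic factors in $\beta,m,B,\gamma$ and the inverse error parameters. It hides no dependence on $n$ unless we say so.

### 1.2 Input models & subroutines

Put $A_0=-C$. In both of our models the input has the form
$$A_j=\mu_j^+\rho_j^+-\mu_j^-\rho_j^-+\mu_j^II,\qquad \mu_j^\pm\ge0,\qquad\mu_j^++\mu_j^-+|\mu_j^I|\le B,$$
where $B\ge1$ and the $\rho_j^\pm$ are unknown density operators.

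**Quantum state model.** This is the model of [BKL+17, AG18]. A *query* applies a controlled unitary that prepares purifications of the $\rho_j^\pm$, or its inverse.

**Copy model.** All scalars are known, and a *sample* consists of one copy of each $\rho_j^\pm$. This model fits states that come from an experiment or from another party.

**Subroutines.** A block-encoding of $A$ with normalization $\alpha$ is a unitary with top-left block $A/\alpha$. We use four known facts.

- **(F1)** [GSLW19] Block-encodings can be multiplied and linearly combined, and bounded polynomials can be applied to Hermitian ones. Given normalization $\alpha\ge1$, the following can be block-encoded at a cost polylogarithmic in the inverse error:
  - $A^{-1}$, if all singular values are at least $2$, with normalization $1$ and $\widetilde O(\alpha)$ uses;
  - $e^{-A}$, if $A\succeq0$, with constant normalization and $\widetilde O(\alpha)$ uses;
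  - $e^{itA}$, if $A$ is Hermitian, with $\widetilde O(1+\alpha|t|)$ uses;
  - the polar isometry of $A$, on the singular values above $\theta\alpha$, with $\widetilde O(1/\theta)$ uses.
- **(F2)** [LW18] Evolution for time $t$ under a time-dependent Hamiltonian with normalization $\alpha$ takes $\widetilde O(1+\alpha t)$ uses of a block-encoding controlled on time. The Lipschitz constant of the Hamiltonian affects only the gate count, logarithmically.
- **(F3)** A block-encoding of a state $\rho$ costs $O(1)$ queries [AG18, Lemma 12]. One use of a fixed block-encoding of $\rho$ with normalization $2$, possibly controlled or inverted, can be simulated efficiently to diamond-norm error $\eta$ with $\widetilde O(1/\eta)$ copies [GP22, WZ23].
- **(F4)** [COPW26, Theorem A.2] Given known operators $0\preceq E_1,\dots,E_K\preceq I$ and $T$ copies of a state $\omega$, a measurement can output an index $i$ with $\mathbb E\operatorname{Tr}E_i\omega\ge\max_j\operatorname{Tr}E_j\omega-\sqrt{\ln K/(2T)}$.

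### 1.3 Previous work

Quantum SDP-solvers based on Gibbs-sampling go back to Brandão and Svore [BS16]. From a block-encoding alone, a low-temperature Gibbs state costs about $\beta\sqrt n$ queries in the worst case [AM26]. Brandão et al. [BKL+17] avoided the factor $\sqrt n$ for low-rank inputs in the quantum state model.

Van Apeldoorn and Gilyén [AG18, Theorem 22] removed the rank assumption. Their sampler for a difference of two density operators makes $\widetilde O(\beta^{3.5})$ queries and is correct for most values of a random seed. Queries can be simulated by copies with quadratic overhead [TWZ25], so their result gives $\widetilde O(\beta^7)$ copies for constant error.

Real-time evolution from copies is well understood: $e^{it(\rho-\sigma)}$ costs $\Theta(t^2/\delta)$ copies [LMR14, KLL+17]. For a *single* state, Schur–Weyl duality gives dimension-free methods to estimate the top eigenvalue [KW01, OW16] and to distill the top eigenvector [LFIC24]. These methods do not directly handle a difference of non-commuting states.

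For such a difference, Liu, Wang and Yu [LWY26] estimate $\|\rho-\sigma\|$ with $\widetilde O(\varepsilon^{-1.5})$ queries or $\widetilde O(\varepsilon^{-3})$ copies, and they ask for the optimal bounds. We know of no earlier work on the optimal number of copies for Gibbs-sampling or SDP-solving in this model.

### 1.4 Our results

- **Gibbs-sampling from copies.** We prepare the Gibbs state of $\beta(\rho-\sigma)$ to infidelity $\delta$ from $\widetilde O(\beta^2/\delta)$ copies (Theorem 8). Thus imaginary time costs essentially the same as real time. Theorem 11 gives a matching lower bound for $\delta\le1/16$ and $\beta\ge2\ln(1/\delta)$.
- **Gibbs-sampling from purifications.** We need $\widetilde O(\beta^{1.5})$ queries and no random seed (Theorem 3). We make no optimality claim for this exponent.
- **SDP-solving from copies.** We determine the sample complexity of finding the value and a dual solution, up to logarithms (Theorems 10 and 12). For $m,n\ge\gamma^2$ it is $B^2\gamma^4$, whereas diagonal states need only $\widetilde O(B^2\gamma^2)$ samples. The algorithm is not time-efficient and does not output a primal solution.

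| Task | Previous bound | This paper |
|---|---|---|
| Gibbs state, copies (constant error) | $\beta^7$ [AG18, TWZ25] | $\beta^2$, tight |
| Gibbs state, queries | $\beta^{3.5}$ [AG18] | $\beta^{1.5}$ |
| Operator norm distance, copies | $\varepsilon^{-3}$ [LWY26] | $\varepsilon^{-2}$, tight |
| SDP value, samples | $B^2\gamma^2n$ (tomography) | $B^2\gamma^2\min\{m,n,\gamma^2\}$, tight |
| SDP-solving, queries | $(\sqrt m+B^{2.5}\gamma^{3.5})B\gamma^4$ [AG18] | $(\sqrt m+B^{0.5}\gamma^{1.5})B\gamma^4$ |

*Table 1. Logarithmic factors are omitted. In the last row they include factors of $\log n$.*

The upper bounds rest on two ideas. First, we write the Gibbs state as a mixture of filtered copies of $\rho$ and $I/n$, each followed by a cheap unitary. The generator of this unitary is related to quasi-adiabatic continuation [HW05] and quantum belief propagation [Has07].

Second, a filter costs about $\beta^2$ copies and may succeed with probability only $1/\beta$. We let all attempts share the same copies, through sums of swaps (Jucys–Murphy elements), and select one attempt with a pretty good measurement. The main work is to show that this sharing causes only a small *relative* error.

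## 2 A Gibbs-sampling framework

Fix $n$-dimensional states $\rho,\sigma$ and $\beta\ge2$. Write
$$P=\beta\rho,\quad Q=\beta\sigma,\quad H=P-Q,\quad\lambda=\lambda_{\max}(H),\quad Z=\operatorname{Tr}e^H.$$
Since $\operatorname{Tr}H=0$, we have $0\le\lambda\le\beta$ and $Z\ge\max\{n,e^\lambda\}$. For $s\in[0,1]$ let
$$H_s=H-sP,\qquad M_s=e^{H_s/2}Pe^{H_s/2}.$$
Up to scaling, $M_s$ is what remains of a copy of $\rho$ after the filter $e^{H_s/2}$.

Let $\chi(x)=\frac1x-\frac1{2\sinh(x/2)}$, with $\chi(0)=0$. In an eigenbasis of $H_s$ with eigenvalues $h_i$, define $(K_s)_{ij}=\chi(h_i-h_j)P_{ij}$. Since $\chi$ is real and odd, $K_s$ is anti-Hermitian.

**Lemma 1 (Decomposition).** *Let the unitaries $U_s$ solve $\frac d{ds}U_s=-U_sK_s$ with $U_0=I$. Then*
$$e^H=U_1e^{-Q}U_1^\dagger+\int_0^1U_sM_sU_s^\dagger\,ds.$$

*Proof.* We have $(e^{h_i}-e^{h_j})\chi(h_i-h_j)=\int_0^1e^{uh_i+(1-u)h_j}du-e^{(h_i+h_j)/2}$. Hence
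$$[e^{H_s},K_s]=\int_0^1e^{uH_s}Pe^{(1-u)H_s}du-M_s=-\frac d{ds}e^{H_s}-M_s.\tag{1}$$
Therefore $\frac d{ds}(U_se^{H_s}U_s^\dagger)=-U_sM_sU_s^\dagger$. Integrate and use $H_1=-Q$. ∎

Fix $\eta\in(0,1/2]$ and $J=\lceil10\beta^2/\eta\rceil$. Let $\mathbb E_s$ denote the average over $s\in\{1/J,2/J,\dots,1\}$. Our intermediate target is the labelled operator
$$M=\mathbb E_s\,|s\rangle\langle s|\otimes M_s+|\bot\rangle\langle\bot|\otimes e^{-Q}.$$
Its trace is $Z_++Z_\bot$, where $Z_+=\mathbb E_s\operatorname{Tr}M_s$ and $Z_\bot=\operatorname{Tr}e^{-Q}$.

From $H_s\preceq\lambda I$ we get $\|M_s\|_1\le\beta e^\lambda$ and $\|\frac d{ds}M_s\|_1\le\beta^2e^\lambda$. Since $H\succeq-Q$, Weyl's monotonicity theorem gives $Z-Z_\bot\ge e^\lambda-1$. Taking traces in Lemma 1 now yields
$$|\operatorname{Tr}M-Z|\le\eta e^\lambda/10,\qquad e^\lambda/2-1\le Z_+\le\beta e^\lambda.\tag{2}$$

Call $\Lambda$ *admissible* if $\lambda+4\le\Lambda\le\lambda+4+2\ln(4\beta)$. For such $\Lambda$, put $D_s=\Lambda I-H_s$ and $\tau_s=s+1/\beta\le3/2$. Then $D_s\succeq4I+sP$ and $Q=D_s-\Lambda I+(1-s)P\preceq D_s+P$. Consequently
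$$D_s\succeq4I,\qquad\tau_sP\preceq D_s,\qquad\tau_sQ\preceq3D_s.\tag{3}$$
So $P$ has effective size about $1/\tau_s$ near the top of the spectrum of $H_s$. As $\int_0^1ds/\tau_s=\ln(1+\beta)$, the unitaries of Lemma 1 can be replaced by cheap ones. Appendix A proves the following precise statement.

**Lemma 2 (Transport).** *Given an admissible $\Lambda$, a circuit with $\widetilde O(\beta)$ uses of block-encodings of $\rho$ and $\sigma$ (with constant normalization) maps $M/\operatorname{Tr}M$ to a state within trace distance $O(\eta)$ of $e^H/Z$.*

It remains to find $\Lambda$ and to prepare $M/\operatorname{Tr}M$.

## 3 Improved Gibbs-samplers

### 3.1 Gibbs-sampling from purifications

**Theorem 3.** *Given purified query access to $\rho$ and $\sigma$, we can prepare a purification of a state within trace distance $\eta$ of $e^H/Z$ using $\beta^{1.5}\operatorname{polylog}(\beta/\eta)$ queries.*

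*Proof.* We first estimate $\lambda$, as in [LWY26]. A top eigenvector $v$ of $H$ has $\langle v|\rho|v\rangle\ge\lambda/\beta$. So for $a\ge1$ we can distinguish $\lambda\ge a$ from $\lambda\le a-1$ by phase estimation of $H$ on $\rho$, followed by $\widetilde O(\sqrt\beta)$ rounds of amplitude amplification. Each round costs $\widetilde O(\beta)$ queries. Binary search gives $\Lambda\in[\lambda+4,\lambda+6]$ with probability $1-\eta$.

Next, with probability $\beta e^\Lambda/(\beta e^\Lambda+n)$, choose a uniform label $s$ and apply a block-encoding of $e^{-D_s/2}$ to $\rho$. Otherwise choose the label $\bot$ and apply one of $e^{-Q/2}$, with the same constant normalization, to $I/n$. This costs $\widetilde O(\beta)$ queries.

The successful branch is a constant multiple of $M/(\beta e^\Lambda+n)$, whose trace is $\Omega(1/\beta)$ by (2). Apply $\widetilde O(\sqrt\beta)$ rounds of fixed-point amplitude amplification, and then Lemma 2. Finally, defer all measurements and rescale $\eta$. ∎

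Subnormalized inputs are covered too: filling the missing weight with $I/n$ changes $H$ by a multiple of $I$. We may therefore use Theorem 3 in place of [AG18, Theorem 22]. Then [AG18, Theorem 8 and Corollaries 10 and 23] give the following bound.

**Corollary 4.** *The quantum state model has an SDP-solver, in the sense of [AG18], that makes $\widetilde O\big((\sqrt m+B^{0.5}\gamma^{1.5})B\gamma^4\big)\cdot\operatorname{polylog}(n)$ queries.*

### 3.2 Replacing the Hamiltonian by swaps

Let $N\ge\beta^2$ and $\kappa=\beta/\sqrt N$. The *reservoir* consists of registers $1,\dots,2N$. Register $i$ holds $\varsigma_i$, where $\varsigma_i=\rho$ for $i\le N$ and $\varsigma_i=\sigma$ otherwise.

Superscripts indicate the register on which an operator acts. For an additional register $a$, let $S_{ai}$ swap $a$ and $i$, and define
$$\widehat H_s^a=\frac\beta N\Big((1-s)\sum_{i\le N}S_{ai}-\sum_{i>N}S_{ai}\Big)=H_s^a+\sum_i\theta_i\,(S_{ai}-\varsigma_i^a),\qquad|\theta_i|\le\frac\beta N.$$
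The first expression shows that $\widehat H_s^a$ is a *known* operator.

**Lemma 5.** *Fix $s$ and $\mu\ge\lambda_{\max}(H_s)$, and put $\Delta_t^a=e^{-t\mu}(e^{t\widehat H_s^a}-e^{tH_s^a})$. Let $\langle\cdot\rangle$ denote expectation in the product state of the reservoir and two additional registers $a\ne b$, each in a state $\omega$.*

*(a) For every $\omega$ and $t\in[0,2]$, we have $\langle(\Delta_t^a)^2\rangle=O(\kappa^2)$.*

*Now let $\omega=\rho$ and $\mu=\lambda$, and put $z_s=e^{-\lambda}\max\{\operatorname{Tr}\rho e^{H_s},\operatorname{Tr}\sigma e^{H_s}\}\le1$. Then*

*(b) $\langle(\Delta_{1/2}^a)^2\rangle=O(\kappa^2z_s)$;*

*(c) $|\langle\Delta_1^a\Delta_1^b\rangle|=O(\kappa^2)\big(z_s+\frac{\ln\beta}{1+\beta s}\big)^2$.*

*Proof.* **Expansion.** Write $G=H_s-\mu I\preceq0$ and $\xi_i=S_{ai}-\varsigma_i^a$. The Dyson series is
$$\Delta_t^a=\sum_{l\ge1}\frac{t^l}{l!}\sum_{i_1,\dots,i_l}\theta_{i_1}\cdots\theta_{i_l}\ \mathbb E_u\ e^{u_lG^a}\xi_{i_l}\cdots e^{u_1G^a}\xi_{i_1}e^{u_0G^a}.$$
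The *times* $u_0,\dots,u_l\ge0$ are uniformly distributed subject to having sum $t$.

Each quantity in the lemma is a product of two such series. Consider terms of orders $l_1,l_2\ge1$, and now let $l=l_1+l_2$. If some index $i$ occurs exactly once in the two terms together, the expectation is zero, because averaging $S_{ai}$ over register $i$ gives $\varsigma_i^a$. So we may assume that the number $q$ of distinct indices satisfies $2q\le l$.

There are at most $\binom{2N}qq^l$ index sequences with $q$ distinct indices. Their coefficients have total absolute value at most
$$\Big(\frac\beta N\Big)^l(2eN)^qq^{l-q}=\kappa^l(2e)^qq^{l/2}\Big(\frac qN\Big)^{l/2-q}\le\big(\kappa\sqrt{el}\big)^l,$$
where we used $q\le2N$. If $l\ge2q+2$, the bound holds with an additional factor $l/N$.

Expand each $\xi_i$ into its two summands, and call the resulting $2^l$ operator products *words*. We have $\sum_{l_1+l_2=l}t^l/(l_1!\,l_2!)\le4^l/l!$. Moreover, for any fixed polynomial,
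$$\sum_{l\ge2}\operatorname{poly}(l)\,\frac{(8\kappa\sqrt{el})^l}{l!}=O(\kappa^2).$$
Thus a bound $\operatorname{poly}(l)\cdot x$ on the expectation of each word, averaged over the times, gives a total of $O(\kappa^2x)$.

**Words as products of traces.** Call the initial content of a register a *particle*, and follow the particles through the swaps. Discard registers on which the word does not act. The word then equals $\Pi\bigotimes_pO_p$. Here $\Pi$ is the product of its swaps, and $O_p$ is the ordered product of the one-register operators applied to particle $p$ while it occupies $a$ or $b$.

Let $\omega_p$ be the initial state of $p$. The expectation $\operatorname{Tr}[\Pi\bigotimes_pO_p\omega_p]$ factors into one trace for each cycle of $\Pi$. Each trace is a cyclic product of states and exponentials of $G$, and contains at least one state. Splitting each state into two square roots writes it as the trace of a product of *arcs*
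$$\varsigma^{1/2}e^{vG}\varsigma'^{\,1/2},\qquad\varsigma,\varsigma'\in\{\rho,\sigma,\omega\}.$$
Every $\xi_i$ is flanked by exponentials. Hence the length $v$ of an arc is a nonempty sum of times, all belonging to one particle. Every time is used once, so the lengths sum to $2t$.

By Cauchy–Schwarz, an arc has trace norm at most $(\operatorname{Tr}\varsigma e^{vG}\cdot\operatorname{Tr}\varsigma'e^{vG})^{1/2}\le1$. So the expectation of every word has absolute value at most $1$, which proves (a).

In the setting of (b) and (c), Jensen's inequality improves the bound on an arc to $z_s^{\min\{v,1\}}$. In (b) the lengths sum to $1$, so every word is bounded by $z_s$. This proves (b).

**Proof of (c).** The lengths now sum to $2$. Words with $l\ge2q+2$ contribute $O(\kappa^2/N)=O(\kappa^2/\beta^2)$, which is within the claimed bound. So assume $l\le2q+1$.

If all lengths are at most $1$, the word is bounded by $z_s^2$. Otherwise exactly one arc has length greater than $1$; call it *long*. It uses times from both series, so its particle visits both $a$ and $b$.

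We claim that some trace then contains at least two arcs. Suppose not. Then no summand $-\varsigma_i$ was chosen, and $\Pi$ is the identity. The $l$ swaps form a connected graph on the $q+2$ registers, because some particle travels between $a$ and $b$. Multiply them one at a time. Each either merges two cycles or splits one. Connectivity forces at least $q+1$ merges, and ending at the identity forces equally many splits. Hence $l\ge2q+2$, a contradiction.

In a trace with at least two arcs, choose an arc that is not long. Its length satisfies $v\le1$. By (3) with $\Lambda=\lambda+4$, both $\rho$ and $\sigma$ are at most $3(4I-G)/(1+\beta s)$. So the chosen arc has operator norm at most
$$\frac3{1+\beta s}\max_{x\ge0}(4+x)e^{-vx}\le\frac{15}{(1+\beta s)v}.$$
Bound all other arcs in trace norm; the long one contributes $z_s$. In both cases the word is therefore bounded by
$$z_s^2+z_s\sum_u\min\Big\{1,\frac{15}{(1+\beta s)u}\Big\},$$
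where $u$ ranges over the $l+2$ times. Each time has density at most $l$ on $[0,1]$. So the sum has mean $O(l^2\ln\beta/(1+\beta s))$, and (c) follows. ∎

### 3.3 Gibbs-sampling from copies

In addition to the reservoir, take $2N$ *candidate* registers. The first $N$ hold $\rho$, each with its own independent uniform label $s$. The other $N$ hold $I/n$ and have label $\bot$. For a candidate $a$ of the first or second kind, respectively, set
$$L_a=\sqrt{\beta/N}\,\sum_s|s\rangle\langle s|\otimes e^{\widehat H_s^a/2}\qquad\text{or}\qquad L_a=\sqrt{n/N}\,e^{\widehat H_1^a/2}.$$
Let $W=\sum_a|a\rangle\otimes L_a$. Write $W^\dagger W=\widehat Z_++\widehat Z_\bot$, splitting the sum according to the two kinds.

Let $\overline W$ be defined like $W$, with $H_s^a$ in place of $\widehat H_s^a$. For the analysis only, let $\Psi$ purify the initial state of all registers. Starting from $\overline W\Psi$, measuring $a$ and keeping candidate $a$ with its label gives exactly $M$.

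Put $Z_*=Z_++\min\{n,\beta\}$. By (2), we have $e^\lambda/2\le Z_*\le3Z$.

**Lemma 6.** *We have*
$$\|(W-\overline W)\Psi\|=O(\kappa\sqrt Z),\quad\|(\widehat Z_+-Z_+)\Psi\|=O(\kappa Z_*\ln^2\beta),\quad\|(\widehat Z_\bot-Z_\bot)\Psi\|=O(\kappa n).$$
*The same bounds hold after the following truncation, for any $c\ge\lambda+\ln N$: replace $\widehat H_s^a$ by $\min\{\widehat H_s^a,c\}$ for candidates of the first kind, and $\widehat H_1^a$ by $\min\{\widehat H_1^a,\ln N\}$ for those of the second kind.*

*Proof.* The negative part of $H_s$ has trace at most $\operatorname{Tr}Q=\beta$. Therefore $-\operatorname{Tr}H_se^{H_s}\le\min\{n,\beta\}$. Since $Q=(1-s)P-H_s$, we get $\operatorname{Tr}Qe^{H_s}\le\operatorname{Tr}M_s+\min\{n,\beta\}$, and hence
$$\beta e^\lambda\,\mathbb E_sz_s\le Z_*.\tag{4}$$
Use Lemma 5(b) for the first kind, and Lemma 5(a) with $s=1$ and $\mu=0$ for the second kind. This gives $\|(W-\overline W)\Psi\|^2=O(\kappa^2)(Z_*+n)=O(\kappa^2Z)$.

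For the second bound, let $\Delta^a(s)$ denote $\Delta_1^a$ with label $s$ and $\mu=\lambda$. Writing $s_a$ for the label of $a$, we have
$$\widehat Z_+=\frac\beta N\sum_ae^{H_{s_a}^a}+\frac{\beta e^\lambda}N\sum_a\Delta^a(s_a).$$
The first term averages $N$ independent observables of mean $Z_+$ and norm at most $\beta e^\lambda$. Its standard deviation is at most $\kappa e^\lambda$.

Apply the second term to $\Psi$ and expand the squared norm. The diagonal terms contribute $O(\beta^2e^{2\lambda}\kappa^2/N)=O(\kappa^2e^{2\lambda})$ by Lemma 5(a).

For the off-diagonal terms, let $\overline\Delta(s)=\operatorname{Tr}_a[\rho^a\Delta^a(s)]$, a Hermitian operator on the reservoir. For $a\ne b$ we have $\langle\Delta^a(s)\Delta^b(s')\rangle=\langle\overline\Delta(s)\overline\Delta(s')\rangle$. By Cauchy–Schwarz and Lemma 5(c), these terms contribute at most
$$\Big(\beta e^\lambda\,\mathbb E_s\langle\overline\Delta(s)^2\rangle^{1/2}\Big)^2=O(\kappa^2)\Big(\beta e^\lambda\,\mathbb E_s\Big[z_s+\frac{\ln\beta}{1+\beta s}\Big]\Big)^2=O(\kappa^2Z_*^2\ln^4\beta).$$
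The last step uses (4) and $\mathbb E_s(1+\beta s)^{-1}\le\ln(1+\beta)/\beta$.

The same decomposition of $\widehat Z_\bot$ gives the bound $n/\sqrt N+O(\kappa n)$, by Lemma 5(a) and the triangle inequality.

Finally, for $t\in\{1/2,1\}$ we have $0\le e^{tx}-e^{t\min\{x,c\}}\le e^{2x-(2-t)c}$. Lemma 5(a) gives $\|e^{2\widehat H_s^a}\Psi\|=O(e^{2\lambda})$. So truncation changes $e^{t\widehat H_s^a}\Psi$ by $O(e^{t\lambda}/N)$. For the second kind, the change is $O(1/N)$. These changes are within the stated bounds. ∎

**Implementation.** Suppose we know $\lambda$ to within $2\ln(4\beta)$. We can then choose $c$ with $\lambda+\ln N\le c\le\lambda+O(\ln N)$.

The operator $\widehat H_s^a$ is an explicit combination of swaps, with normalization $2\beta$. The function $e^{(\min\{x,c\}-c)/2}$ is bounded and $1$-Lipschitz. By Jackson's approximation theorem and (F1), the truncated operators $W$ and $\widehat Z_+$ have block-encodings with normalizations
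$$O\big(\sqrt{\beta e^c+n}\big)\le\operatorname{poly}(N)\sqrt Z\qquad\text{and}\qquad O(\beta e^c)\le\operatorname{poly}(N)\,e^\lambda.$$
For any inverse-polynomial error relative to these normalizations, the circuits have size $\operatorname{poly}(N,\log J,\log n)$. Running them uses no additional copies.

**Lemma 7.** *From $\widetilde O(\beta^2)$ copies of $\rho$ and $\sigma$, a polynomial-size circuit estimates $\lambda$ to within $\ln(4\beta)$ with probability $1-\zeta$.*

*Proof.* Take $\eta=1/2$ and $N=O(\beta^2\ln^4\beta)$, and measure the truncated $\widehat Z_+$ by phase estimation to precision $e^\lambda/100$. By Lemma 6 and Chebyshev's inequality, the outcome $x$ satisfies $|x-Z_+|\le(Z_++\beta)/2$ with probability $0.9$. In that case (2) gives
$$e^\lambda/4\le x+\beta\le3\beta e^\lambda.$$
Output $\ln(x+\beta)$.

To choose $c$ we need a preliminary estimate of $\lambda$ to within $2\ln(4\beta)$. For $\beta<4$, the estimate $0$ suffices. Otherwise, run the procedure recursively for $\beta/2$ and double its answer. At each level take the median of $O(\log(\beta/\zeta))$ runs on fresh copies. ∎

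**Theorem 8.** *Let $\beta\ge2$ and $\delta\in(0,1/2]$. A circuit of size $\operatorname{poly}(\beta,1/\delta,\log n)$ maps $(\beta^2/\delta)\operatorname{polylog}(\beta/\delta)$ copies of arbitrary states $\rho,\sigma$ to a state with infidelity at most $\delta$ from $e^{\beta(\rho-\sigma)}/\operatorname{Tr}e^{\beta(\rho-\sigma)}$.*

*Proof.* Use Lemma 7 with $\zeta=\delta$ to obtain $c$ and an admissible $\Lambda$. Take $\eta=\delta$ and $N=\lceil\beta^2(1+\ln\beta)^4/\delta\rceil$. Let $V=W(W^\dagger W)^{-1/2}$ be the polar isometry of the truncated $W$, and let $Z'=\operatorname{Tr}M$. Since $|1-\sqrt x|\le|1-x|$, Lemma 6 gives
$$\Big\|V\Psi-\frac{W\Psi}{\sqrt{Z'}}\Big\|=\Big\|\Big(I-\sqrt{W^\dagger W/Z'}\Big)\Psi\Big\|\le\big\|(I-W^\dagger W/Z')\Psi\big\|=O(\sqrt\delta).$$
The same estimate shows that the component of $\Psi$ on singular values below $\sqrt{Z'}/2$ has norm $O(\sqrt\delta)$. So (F1) implements $V$ on $\Psi$ efficiently, with error $O(\sqrt\delta)$.

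By the first bound of Lemma 6, the resulting vector is within $O(\sqrt\delta)$ of the unit vector $\overline W\Psi/\sqrt{Z'}$. Measure $a$ and keep that candidate with its label. This state has infidelity $O(\delta)$ from $M/\operatorname{Tr}M$.

Now apply Lemma 2, which uses block-encodings $T=\widetilde O(\beta)$ times. Simulate each use to error $\delta/T$ by (F3), consuming $\widetilde O(T^2/\delta)$ fresh copies in total. The final infidelity is $O(\delta)$. Rescaling $\delta$ completes the proof. ∎

## 4 Applications

### 4.1 Operator norm distance

**Corollary 9.** *For $\varepsilon\le1/2$, both $\lambda_{\max}(\rho-\sigma)$ and $\|\rho-\sigma\|$ can be estimated to within $\varepsilon$, with probability $1-\zeta$, from $\widetilde O(1/\varepsilon^2)$ copies by a polynomial-size circuit.*

*Proof.* Apply Lemma 7 with $\beta=\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$ and divide by $\beta$. For the norm, also exchange $\rho$ and $\sigma$ and take the larger answer. ∎

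Estimating the bias of a coin already takes $\Omega(1/\varepsilon^2)$ copies. So, up to logarithms, Corollary 9 answers the question of [LWY26, Section 1.3] about the sample complexity of the operator norm distance.

### 4.2 SDP-solving from copies

**Theorem 10.** *In the copy model, $\widetilde O(B^2\gamma^2\min\{m,n,\gamma^2\})$ samples suffice to output, with probability $2/3$, a dual feasible $y$ with $b^Ty\le\mathrm{OPT}+\varepsilon$. In particular, they suffice to estimate $\mathrm{OPT}$ to within $\varepsilon$.*

*Proof.* We obtain error $O(\varepsilon)$ and then rescale. A constraint with $b_j>R$ has weight zero in every optimal dual solution, since its weight could be moved to $y_1$. Delete these constraints. Also $b_j\ge-R$, since otherwise the dual is unbounded.

On the set of $y\ge0$ with $\|y\|_1\le r$, define
$$\ell(y)=\max\Big\{0,\lambda_{\max}\Big(C-\sum_jy_jA_j\Big)\Big\},\qquad f(y)=b^Ty+R\,\ell(y).$$
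The vector $y+\ell(y)e_1$ is dual feasible with value $f(y)$. Hence $\min f=\mathrm{OPT}$, attained at an optimal dual solution $y^*$. It suffices to find an $O(\varepsilon)$-minimizer $y$ of $f$ together with an upper estimate of $\ell(y)$ accurate to $O(\varepsilon/R)$.

**Small dimension.** Tomography estimates all input states to operator-norm error $1/(2B\gamma)$ from $O(nB^2\gamma^2\log(2m))$ samples [GKKT20]. This determines $f$ uniformly to within $\varepsilon$ and gives the bound involving $n$.

**Evaluating $f$.** For a given $y$, we can write $C-\sum_jy_jA_j$ as $(1+r)B(\rho-\sigma)$ plus a known multiple of $I$. Here $\rho$ and $\sigma$ are mixtures of the input states and $I/n$, with known weights. By Corollary 9, a block of $N_0=\widetilde O(B^2\gamma^2)$ samples estimates $f(y)$ to within $\varepsilon$ with probability $0.99$.

**A small set of candidates.** We construct a set $\mathcal Y$, independent of the states, which contains an $\varepsilon$-minimizer of $f$ and satisfies
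$$\ln|\mathcal Y|=\widetilde O(\min\{m,\gamma^2\}).$$
The function $f$ is $2R$-Lipschitz in $\ell_1$. Rounding coordinates down to multiples of $r/(2m\gamma)$ therefore gives $\ln|\mathcal Y|=O(m\ln(m\gamma))$.

For the other bound we use Maurey's sampling argument. Write $A_j=A_j'+c_jI$, where $c_j=\mu_j^I$ if $n\ge B$ and $c_j=0$ otherwise. Taking traces shows $|c_j|\le2$. In both cases $\|A_j'\|\le3$ and $\|A_j'\|_1\le B$. So $\|A_j'\|_p\le3e$ for $p=2+\ln B$.

Let $y$ be the average of $k$ independent vectors, each equal to $re_j$ with probability $y_j^*/r$ and to $0$ with the remaining probability. Independent centered matrices satisfy $\mathbb E\|\sum_iX_i\|_p^2=O(p)\sum_i\mathbb E\|X_i\|_p^2$ [BCL94]. Apply this to the $A_j'$, and the scalar variance bound to the $b_j$ and $c_j$. We get
$$\mathbb Ef(y)\le\mathrm{OPT}+O\big(Rr\sqrt{p/k}\big).$$
Thus $k=O(p\gamma^2)$ suffices. There are at most $(m+1)^k$ such averages.

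**Search.** Fix a threshold $g$. Let $E_y$ be the known measurement operator, on one block, for the event that the estimate of $f(y)$ is at most $g$. If $g\ge\mathrm{OPT}+2\varepsilon$, some $y\in\mathcal Y$ is accepted with probability at least $0.99$. Any $y$ with $f(y)>g+\varepsilon$ is accepted with probability at most $0.01$.

Apply (F4) to $O(\ln|\mathcal Y|)$ blocks. When $g\ge\mathrm{OPT}+2\varepsilon$, Markov's inequality shows that it returns $y$ with $f(y)\le g+\varepsilon$ with probability at least $0.8$.

Repeat this $O(\log\gamma)$ times, and estimate $f$ at each output with fresh samples and median amplification. Call $g$ *successful* if some estimate is at most $g+2\varepsilon$. Except with probability $1/\operatorname{poly}(\gamma)$, a threshold $g\ge\mathrm{OPT}+2\varepsilon$ is successful, and success supplies a $y$ with $f(y)\le g+3\varepsilon$.

Since $|\mathrm{OPT}|\le R$, binary search over multiples of $\varepsilon$ finds $y$ with $f(y)\le\mathrm{OPT}+6\varepsilon$ in $O(\log\gamma)$ steps. The total number of samples is $\widetilde O(N_0\ln|\mathcal Y|)$. ∎

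If all input states are diagonal, their empirical distributions are accurate to $1/(2B\gamma)$ in $\ell_\infty$ after $O(B^2\gamma^2\log(2m))$ samples. The next section shows that general states really need the additional factor $\min\{m,n,\gamma^2\}$.

## 5 Lower bounds for the copy model

The first bound adapts Marvian's argument for coherence distillation [Mar20].

**Theorem 11.** *Let $\delta\le1/16$ and $\beta\ge2\ln(1/\delta)$. The task of Theorem 8 requires $\Omega\big(\beta^2/(\delta\ln^2(1/\delta))\big)$ copies, even for $n=2$ and $\sigma=I/2$.*

*Proof.* Let $\rho$ have a Bloch vector of length $d=\ln(1/\delta)/\beta\le1/2$ and unknown direction. The Gibbs state has weight at least $1-\delta$ on the top eigenvector of $\rho$. So the output of the algorithm has weight at least $1-4\delta$ there.

Average the algorithm over conjugation by $SU(2)$, and depolarize its output if necessary. We obtain a channel that maps $\rho^{\otimes N}$ to the state with the same Bloch direction and length $d'=1-8\delta\ge1/2$.

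For a smooth family of states, $\operatorname{Tr}(\dot\rho\rho^{-1}\dot\rho)$ is additive under tensor products and does not increase under channels; see [Mar20]. For a Bloch vector of length $d$ rotating along a great circle at unit angular speed, it equals $d^2/(1-d^2)$. Hence
$$\frac{Nd^2}{1-d^2}\ge\frac{d'^2}{1-d'^2}\ge\frac1{64\delta}.\qquad∎$$

For SDPs we reduce from estimating an $\ell_1$-norm, using the moment-matching method of [LNS99, CL11]. We need the following fact from [CL11, Lemma 1], combined with Bernstein's theorem on approximating $|x|$. For some constant $c_0>0$ and every $L\ge1$, there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and
$$\mathbb E_{\nu_1}|x|-\mathbb E_{\nu_0}|x|\ge c_0/L.$$

**Theorem 12.** *Let $m\ge3$, $n\ge2$, $B\ge1$, $R=r=1$ and $\gamma=1/\varepsilon\ge8$. Estimating $\mathrm{OPT}$ to within $\varepsilon$ with probability $2/3$ requires*
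$$\Omega\big(B^2\gamma^2\min\{m,n,\gamma^2\}/\ln^4\gamma\big)$$
*samples. This holds even if all constraints are known and the two states defining $C$ are pure.*

*Proof.* **The SDP.** We use dimension $k+1$ and $2k+1$ constraints; larger instances are obtained by padding. For $j\in[k]$ let $G_j=(|0\rangle\langle j|+|j\rangle\langle0|)/2$, which is half the difference of two pure states. The constraints are
$$\operatorname{Tr}X\le1,\qquad\pm\operatorname{Tr}G_jX\le\frac1{2\sqrt k}.$$
Let $0<h\le1/(2\sqrt k)$ and $x\in[-1,1]^k$, and put $v=hx/(B\sqrt k)$. Let $\phi_\pm$ be the pure state proportional to $|0\rangle\pm\sum_jv_j|j\rangle$. Set
$$C=\frac B2(\phi_+-\phi_-)=\frac{2B}{1+\|v\|^2}\sum_jv_jG_j.$$
Then $\|C\|\le h\le1$.

This expression for $C$ gives a dual solution of $\ell_1$-norm at most $2h\sqrt k\le1$. The pure state $(|0\rangle+k^{-1/2}\sum_j\operatorname{sgn}(x_j)|j\rangle)/\sqrt2$, with $\operatorname{sgn}0=1$, is primal feasible and has the same value. Therefore
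$$\mathrm{OPT}=\frac h{1+\|v\|^2}\cdot\frac{\|x\|_1}k,\qquad\|v\|^2\le\frac1{4k}.\tag{5}$$

First take $k=1$, $h=4\varepsilon$ and $x\in\{0,1\}$. The two values differ by more than $2\varepsilon$, while corresponding input states have squared overlap at least $1-16\varepsilon^2/B^2$. So $\Omega(B^2\gamma^2)$ samples are needed. This proves the theorem when $\min\{m,n,\gamma^2\}$ is bounded by a constant.

**Two priors.** Otherwise, for a small constant $c_1>0$, take
$$k=\Big\lfloor\min\Big\{\frac{m-1}2,\ n-1,\ \frac{c_1\gamma^2}{\ln^2\gamma}\Big\}\Big\rfloor,\qquad L=\lceil\log_2k\rceil+10,\qquad h=\frac{10\varepsilon L}{c_0}.$$
Then $h\le1/(2\sqrt k)$, and we may assume that $k$ exceeds any fixed constant.

Draw the $x_j$ independently from $\nu_i$. By (5) and Chebyshev's inequality, with probability $0.99$ the ratio $\mathrm{OPT}/h$ is within $O(1/\sqrt k)\le c_0/(4L)$ of $\mathbb E_{\nu_i}|x|$. The typical values under the two priors are thus at least $5\varepsilon$ apart. So an algorithm using $N$ samples identifies $i$ with probability at least $2/3-0.01$.

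**Indistinguishability.** A fixed unitary maps $\phi_+$ to $\phi_-$. Hence $2N$ copies of $\phi_+$ provide $N$ samples.

Let $w=B^2k/(4h^2)\ge k^2$. Consider $k+1$ bosonic modes in coherent states, with amplitude $\sqrt w$ in mode $0$ and amplitude $\sqrt w\,v_j=x_j/2$ in mode $j$. Measuring the total particle number yields a Poisson number of copies of $\phi_+$, with mean at least $w$. If $N\le w/4$, we get at least $2N$ copies with probability $0.99$. We could then identify $i$ from the modes with probability at least $0.64$.

For real $\alpha$, the coherent state with amplitude $\alpha$ is
$$e^{-\alpha^2}\sum_{a,b\ge0}\frac{\alpha^{a+b}}{\sqrt{a!\,b!}}|a\rangle\langle b|.$$
This expression is entire in $\alpha$ and has trace norm at most $e^2$ on $|\alpha|=1$. So each Taylor coefficient has trace norm at most $e^2$. By moment matching, the two averaged states of one mode differ by at most $2e^22^{-L}$ in trace norm.

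The modes are independent, so the full states differ by at most $2e^2k2^{-L}<0.02$. This contradicts success probability $0.64$. Hence $N>w/4=\Omega(B^2\gamma^2k/L^2)$, as required. ∎

## A Implementing the transport unitaries

*Proof of Lemma 2.* **Truncating the generator.** For an integer $p$, let
$$\Gamma_s=(I-D_s^{-2})^p,\qquad\widetilde K_s=K_s-\Gamma_sK_s\Gamma_s.$$
Define $\widetilde U_s$ by $\frac d{ds}\widetilde U_s=-\widetilde U_s\widetilde K_s$ and $\widetilde U_0=I$. Since $\Gamma_s$ commutes with $H_s$, equation (1) gives
$$\frac d{ds}\big(\widetilde U_se^{H_s}\widetilde U_s^\dagger\big)=-\widetilde U_s\big(M_s+\Gamma_s[e^{H_s},K_s]\Gamma_s\big)\widetilde U_s^\dagger.$$
In each product $e^{uH_s}Pe^{(1-u)H_s}$, one of $u$ and $1-u$ is at least $1/2$. By (1), the error term therefore has trace norm at most
$$2\beta e^\Lambda\|\Gamma_se^{-D_s/2}\|\le2\beta e^\Lambda\max_{x>0}e^{-p/x^2-x/2}\le2\beta e^\Lambda e^{-p^{1/3}/2}.$$
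Admissibility gives $e^\Lambda=O(\beta^2Z)$. So some $p=O(\log^3(\beta/\eta))$ makes this at most $\eta Z/2$.

**Discretizing $s$.** Let $T$ have density $\frac\pi2\operatorname{sech}^2(\pi t)$, and let $u$ be independent and uniform on $[0,1]$. Then $\mathbb Ee^{ixT}=\frac{x/2}{\sinh(x/2)}$, and hence
$$x\chi(x)=1-\mathbb Ee^{ixT},\qquad\chi(x)=-i\,\mathbb E\big[Te^{ixuT}\big].\tag{6}$$
Write $X(t)=e^{itH_s}Xe^{-itH_s}$. By (6), $K_s=-i\,\mathbb E[T\,P(uT)]$. As $\mathbb E|T|\le1$, we get $\|\widetilde K_s\|\le2\beta$. The same formula shows that $\widetilde K_s$ is $\operatorname{poly}(\beta,p)$-Lipschitz in $s$.

It follows that $s\mapsto\widetilde U_sM_s\widetilde U_s^\dagger$ is $5\beta^2Z$-Lipschitz in trace norm. By the choice of $J$,
$$\big\|\widetilde U_1e^{-Q}\widetilde U_1^\dagger+\mathbb E_s\widetilde U_sM_s\widetilde U_s^\dagger-e^H\big\|_1\le\eta Z.$$
It therefore suffices to apply $\widetilde U_s$ on label $s$, apply $\widetilde U_1$ on label $\bot$, and discard the label.

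**Block-encoding the generator.** All constructions below can be controlled on $s$, which we drop from the notation. For complex $z$ with $|z|\le1/2$, the Hermitian part of $D+z\tau P$ is at least $D/2\succeq2I$, by (3). So its singular values are at least $2$. It has a block-encoding with normalization $O(\beta)$, so (F1) block-encodes its inverse with normalization $1$ and cost $\widetilde O(\beta)$.

Cauchy's formula for the derivative at $z=0$ gives
$$Y:=\tau D^{-1}PD^{-1}=-\,\mathbb E_{|z|=1/2}\big[z^{-1}(D+z\tau P)^{-1}\big].$$
Thus $Y$ has a block-encoding with constant normalization and cost $\widetilde O(\beta)$. The same is true of
$$Y_1=-i\,\mathbb E[T\,Y(uT)]\qquad\text{and}\qquad Y_2=Y-\mathbb E\,Y(T).$$
Indeed, $T$ has exponential tails, so it can be cut off at a logarithmic value. The averages can be discretized on polynomially fine grids without further uses of the block-encodings.

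The eigenvalues $d_i=\Lambda-h_i$ of $D$ satisfy $\tau P_{ij}=d_id_jY_{ij}$ and $d_j=d_i+(h_i-h_j)$. By (6), we obtain $\tau K=D^2Y_1+DY_2$. Consequently
$$K':=\tau(I-\Gamma)K=\sum_{j=0}^{p-1}(I-D^{-2})^j\,\big(Y_1+D^{-1}Y_2\big),\qquad\tau\widetilde K=K'-\Gamma K'^\dagger.$$

The operator $I-D^{-2}$ has a block-encoding with normalization $1$: apply the block-encoding of $D^{-1}$, flag the event that its ancilla is nonzero, and undo the block-encoding. Hence $\tau\widetilde K$ has a block-encoding with normalization $O(p)$ and cost $\widetilde O(\beta)$.

**Simulation.** Change variables to $v=\ln(1+\beta s)$. Then $\frac d{dv}\widetilde U^\dagger=\tau\widetilde K\,\widetilde U^\dagger$. This is Schrödinger evolution under $i\tau\widetilde K$ for time at most $\ln(1+\beta)$.

Switch the Hamiltonian off when $v$ reaches the value specified by the label. By (F2), this evolution and its inverse can be implemented to error $\eta$ with $\operatorname{polylog}(\beta/\eta)$ uses of the block-encoding of $\tau\widetilde K$. The total cost is $\widetilde O(\beta)$. ∎
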